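\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Capped}{\textnormal{\textsc{Capped}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Approximating the Minimum Envy-Eliminating Subsidy\\ with Few Spare Houses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ agents are each to receive one of $n+c$ houses.
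The least total subsidy that removes all envy is NP-hard to compute, and the known exact algorithm for general utilities tries every way of leaving $c$ houses vacant.
We give a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $(1+1/\varepsilon)^{4c}$ times a polynomial in the input size and $1/\varepsilon$, as well as a deterministic polynomial-time $(2c+1)$-approximation algorithm.
Under the randomized Gap Exponential Time Hypothesis, a factor of $(1/\varepsilon)^{\Omega(c)}$ in the running time is necessary for every sufficiently small fixed~$\varepsilon$.
\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents is given one of $m\ge n$ houses, and the remaining $c=m-n$ houses stay vacant.
The number of such spare houses is often small compared to the number of agents: a dormitory may have a thousand residents and only a handful of empty rooms.

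An allocation is \emph{envy-free} if every agent likes her own house at least as much as any other occupied house.
Such an allocation need not exist, and \citet{gan2019} showed how to test for one in polynomial time.
Envy can always be removed by allocating suitably and paying \emph{subsidies} \citep{halpern2019}, but the cost depends heavily on which houses stay vacant.
\citet{choo2024} proved that minimizing the total subsidy is NP-hard.
They also solved the case $c=0$ in polynomial time, and hence every constant $c$, by enumerating all $\binom{n+c}{c}$ sets of vacant houses.
They left approximation as a direction for future work.
\citet{dai2026} extended the NP-hardness to binary utilities, derived an $\Omega(n^{1/4})$ hardness of approximation from a ``dense versus random'' conjecture, and gave exact algorithms for two types of agents and for boundedly many types with binary utilities.

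The enumeration of \citet{choo2024} pays a factor of about $n$ in running time for each spare house.
Is this cost inherent in choosing the vacant houses, or only in choosing them exactly optimally?

We show that it is the price of exactness.
For arbitrary utilities, a randomized algorithm comes within a factor of $1+\varepsilon$ of the minimum subsidy while paying only a factor of $(1+1/\varepsilon)^4$ per spare house, however many agents there are (Theorem~\ref{thm:scheme}).
This gives a randomized polynomial-time approximation scheme when $c=O(\log n)$, and a randomized polynomial-time $(1+c/\ln m)$-approximation for all $c\ge1$.
Without randomization, we obtain a ratio of $2c+1$ in polynomial time (Theorem~\ref{thm:det}).
To our knowledge, these are the first guarantees in terms of $c$ that avoid the enumeration.
In the other direction, the randomized versions of two standard hypotheses imply that the factor per spare house must be polynomial in the input size for exact algorithms, and polynomial in $1/\varepsilon$ for small fixed $\varepsilon$ (Theorem~\ref{thm:lower}).

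The algorithms rest on a structural fact.
Place a cap on the subsidy that may accompany each house.
We give a procedure that finds an envy-free outcome within the caps whenever one exists, and show that all but $2c+1$ of the caps can be raised arbitrarily without changing its output.
In particular, \emph{the caps can be met together if every set of at most $2c+1$ of them can be met}, even though a chain of envy may pass through all $n$ agents.

Our proofs borrow from two further bodies of work.
\begin{itemize}
\item Our procedure repeatedly discards a house that no solution can use, as does the algorithm of \citet{gan2019}, which treats the case where all caps are zero.
Meeting caps is also closely related to ascending auctions for unit-demand bidders \citep{demange1986}, including those with maximum prices \citep{aggarwal2009}.
What is new here is that so few caps matter.

\item Problems whose solutions are determined by few constraints are well studied in computational geometry.
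Our probabilistic analysis combines the sampling lemma of that area \citep{clarkson1995,gartner2001} with the thinning argument of \citet{clarksonshor1989}.
The idea of sampling constraints in the hope of avoiding those violated by the optimum was used for linear equations by \citet{berman2002}.
Our deterministic algorithm follows the covering method of \citet{baryehuda1981}.
\end{itemize}

\section{Preliminaries}

An instance $I$ has a set $N=\{1,\dots,n\}$ of agents, a set $H=\{h_1,\dots,h_m\}$ of $m=n+c$ houses, and a utility $u_i(h)\ge0$ for every $i\in N$ and $h\in H$.
Utilities are integers written in binary; rational utilities can be scaled to integers.
We write $|I|$ for the length of the input and $U$ for the largest utility.

An \emph{assignment} is a list $\vx=(x_1,\dots,x_n)$ of houses, and its \emph{welfare} is $W(\vx):=\sum_{i\in N}u_i(x_i)$.
An \emph{allocation} is an assignment whose houses are distinct.
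For a set $A$ of $n$ houses, $W(A)$ denotes the largest welfare of an allocation of $A$.
It is convenient to index subsidies by houses.
An \emph{outcome} $(\va,\vs)$ thus consists of an allocation $\va$ and a nonnegative vector $\vs=(s_h)_{h\in H}$, where $s_h$ is paid to the occupant of $h$, and $s_h=0$ if $h$ is vacant.
The \emph{cost} of the outcome is $\sum_{h\in H}s_h$.

\begin{definition}
We call $(\va,\vs)$ \emph{envy-free} if $u_i(a_i)+s_{a_i}\ge u_i(h)+s_h$ for every agent $i$ and every occupied house~$h$.
The least cost of an envy-free outcome is denoted by $\OPT$.
An \emph{$\alpha$-approximation} is an envy-free outcome of cost at most $\alpha\cdot\OPT$.
\end{definition}

Only the cost is approximated; envy-freeness is always exact.

The \emph{envy graph} of an allocation $\va$ is the complete directed graph on the occupied houses in which the arc from $a_i$ to $h$ has weight $u_i(h)-u_i(a_i)$.
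Let $\ell_\va(k,g)$ be the largest weight of a simple path from $k$ to $g$, so that $\ell_\va(k,k)=0$.
We use Theorems~1 and~2 of \citet{halpern2019} in the following form.

\begin{lemma}[\citealp{halpern2019}]\label{lem:hs}
Let $\va$ be an allocation of a set $A$.
There is an envy-free outcome with allocation $\va$ if and only if $W(\va)=W(A)$.
In that case, the numbers $\ell_\va(k,g)$ can be computed in polynomial time, and setting $s_k:=\max_{g\in A}\ell_\va(k,g)$ for $k\in A$ gives the coordinatewise least vector $\vs$ for which $(\va,\vs)$ is envy-free.
\end{lemma}

We call this vector the \emph{least subsidy vector} of $\va$.
Its entries are integers between $0$ and $nU$, and every envy-free outcome of cost $\OPT$ uses such a vector.
Even for $c=1$, two allocations that look alike can have very different costs.

\begin{example}\label{ex:one}
Let $n\ge4$ and $m=n+1$.
Agents $1,2,3$ have utility $1$ for $h_1$ and $h_2$, each agent $i\ge4$ has utility $1$ for $h_3$ and $h_{i+1}$, and all other utilities are $0$.
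Give $h_1$ and $h_2$ to agents $1$ and $2$, and $h_{i+1}$ to each agent $i\ge4$.
If agent $3$ receives $h_4$, paying her $1$ removes all envy.
If she receives $h_3$, the same payment makes every agent $i\ge4$ envious, and the cost rises to $n-2$.
The two outcomes have the same welfare and the same largest subsidy.
However, forbidding a subsidy on any one of $h_5,\dots,h_{n+1}$ excludes the expensive outcome and keeps the cheap one.
\end{example}

\section{Approximation Algorithms}

Our main result is the following.

\begin{theorem}\label{thm:scheme}
There is a randomized algorithm that, given an instance $I$ with $m=n+c$ and a rational $\varepsilon>0$, runs in time $(1+1/\varepsilon)^{4c}\cdot\poly(|I|,1/\varepsilon)$ and returns an envy-free outcome that is a $(1+\varepsilon)$-approximation with probability at least $2/3$.
\end{theorem}

The polynomial does not depend on $c$, and the encoding of $\varepsilon$ is counted in $|I|$.
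For fixed $\varepsilon$ and $c=O(\log n)$, the running time is polynomial.
For any $c\ge1$, choosing $\varepsilon=c/\lceil\ln m\rceil$ gives $(1+1/\varepsilon)^{4c}\le e^{4c/\varepsilon}=O(m^4)$, and hence a ratio of $1+c/\ln m$ in polynomial time.

As Example~\ref{ex:one} suggests, the algorithm imposes random caps on the subsidies.
We first study caps, then use them to estimate $\OPT$, and finally analyze the random choice.

\subsection{Caps on Subsidies}

A \emph{cap vector} is a nonnegative rational vector $\vb=(b_h)_{h\in H}$.
An outcome $(\va,\vs)$ \emph{meets} $\vb$ if $\vs\le\vb$ coordinatewise.
The \emph{score} of a set $A$ of $n$ houses is $W(A)+\sum_{h\in A}b_h$.

The procedure $\Capped(\vb)$ starts with $S:=H$ and repeats the following round as long as $|S|\ge n$.
\begin{enumerate}
\item Choose a set $A\subseteq S$ of $n$ houses with the largest score, breaking ties in favor of the smallest $\sum_{h_j\in A}2^j$.
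Let $\va$ be an allocation of $A$ with welfare $W(A)$, computed by a fixed algorithm that depends on neither $\vb$ nor $S$.
\item Call $g\in A$ a \emph{culprit} if $\ell_\va(k,g)>b_k$ for some $k\in A$, and call such a house $k$ a \emph{witness} for $g$.
\item If there is no culprit, return $\va$ with its least subsidy vector.
Otherwise, delete from $S$ the culprit with the smallest index.
\end{enumerate}
If $|S|$ drops below $n$, the procedure \emph{fails}.

There are at most $c+1$ rounds.
The set $A$ is found by computing a maximum-weight matching that covers $N$: scale the weights $u_i(h_j)+b_{h_j}$ to integers, multiply them by $2^{m+1}$, and subtract $2^j$.
Hence the procedure takes polynomial time.

\begin{lemma}\label{lem:correct}
If some envy-free outcome meets $\vb$, then $\Capped(\vb)$ returns such an outcome.
Otherwise, it fails.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hs}, a returned outcome is envy-free and meets $\vb$.
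Now let $(\va',\vs')$ be an envy-free outcome that meets $\vb$, and let $A'$ be its set of occupied houses.
It suffices to show that no house of $A'$ is ever deleted.
Suppose otherwise, and consider the first round that deletes a house $g\in A'$.
At the start of this round, $A'\subseteq S$.
Let $k$ be a witness for $g$; since $b_k\ge0$, we have $k\ne g$.

We maintain an assignment $\vx$ and a house $e\in A'$ with two properties: the multiset of houses in $\vx$ is $A\setminus\{k\}$ plus one copy of $e$, and
\begin{equation}\label{eq:invariant}
W(\vx)+s'_e>W(A)+b_k.
\end{equation}
To begin, take a heaviest simple path from $k$ to $g$ in the envy graph of $\va$, and move the occupant of each house on the path, other than $g$, to the next house.
The resulting assignment has welfare $W(A)+\ell_\va(k,g)$, so both properties hold with $e=g$.

As long as $e\in A\setminus\{k\}$, two agents share $e$, and at least one of them, say $i$, has $a'_i\ne e$.
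Move $i$ to $a'_i$, and let $a'_i$ be the new $e$.
Since the old $e$ belongs to $A'$, envy-freeness gives $u_i(a'_i)+s'_{a'_i}\ge u_i(e)+s'_e$, so both properties are preserved.
Each move increases the number of agents on which $\vx$ and $\va'$ agree, so the moves eventually stop.

At that point, $\vx$ is an allocation of $(A\setminus\{k\})\cup\{e\}\subseteq S$.
By \eqref{eq:invariant} and $s'_e\le b_e$, this set has a larger score than $A$, a contradiction.
\end{proof}

The next lemma is the key to both algorithms.

\begin{lemma}\label{lem:stable}
For every cap vector $\vb$, one can compute in polynomial time a set $Q(\vb)\subseteq H$ such that $\Capped(\vb')$ has the same output as $\Capped(\vb)$ whenever $\vb'\ge\vb$ and $\vb'$ agrees with $\vb$ on $Q(\vb)$.
This set has size at most $2c$ if $\Capped(\vb)$ succeeds, and at most $2c+1$ if it fails.
\end{lemma}

\begin{proof}
Let $S_t$ be the set $S$ at the start of round $t$ of $\Capped(\vb)$, let $A_t$ be the set chosen in that round, and let $D_t:=S_t\setminus A_t$.
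Note that $|D_1|=c$.

We first claim that $D_{t+1}\subseteq D_t$ whenever round $t+1$ exists.
If not, some $h\in S_{t+1}$ belongs to $A_t\setminus A_{t+1}$.
View the allocations of the two rounds as matchings.
Both cover $N$, so the alternating path that starts at $h$ ends at a house $h'\in A_{t+1}\setminus A_t$.
Exchanging the two matchings along this path produces allocations of
\[
(A_t\setminus\{h\})\cup\{h'\}\subseteq S_t
\qquad\text{and}\qquad
(A_{t+1}\setminus\{h'\})\cup\{h\}\subseteq S_{t+1}
\]
with the same combined welfare as before.
The combined score of these two sets is therefore at least that of $A_t$ and $A_{t+1}$, so each of them has the largest score in its round.
The tie-breaking in round $t$ now implies that $h$ has a smaller index than $h'$, while that in round $t+1$ implies the opposite.
This proves the claim.

Let $Q(\vb)$ consist of $D_1$ and one witness for each deleted house, taken from the round of its deletion.
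A successful run deletes at most $c$ houses and a failed run deletes $c+1$, which gives the bounds on the size.

Let $\vb'$ be as in the statement, and assume inductively that $\Capped(\vb')$ also enters round $t$ with the set $S_t$.
Since $D_t\subseteq D_1\subseteq Q(\vb)$, every house of $S_t$ whose cap has increased lies in $A_t$.
Thus the score of $A_t$ increases at least as much as that of any other candidate.
It follows that $A_t$ still has the largest score, and that any set tied with it under $\vb'$ was also tied with it under $\vb$.
Hence $A_t$ is chosen again, with the same allocation.
Every culprit under $\vb'$ is a culprit under $\vb$.
So if there was no culprit under $\vb$, the same outcome is returned.
Otherwise, the culprit of smallest index remains a culprit, because the cap of its witness is unchanged, and the same house is deleted.
\end{proof}

\begin{corollary}\label{cor:helly}
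If no envy-free outcome meets $\vb$, then every envy-free outcome $(\va,\vs)$ has $s_h>b_h$ for one of the at most $2c+1$ houses $h\in Q(\vb)$.
\end{corollary}

\begin{proof}
Otherwise, the coordinatewise maximum $\vb'$ of $\vb$ and $\vs$ agrees with $\vb$ on $Q(\vb)$.
Then $\Capped(\vb')$ fails by Lemma~\ref{lem:stable} although $(\va,\vs)$ meets $\vb'$, contradicting Lemma~\ref{lem:correct}.
\end{proof}

\subsection{A Deterministic Algorithm}

Corollary~\ref{cor:helly} identifies a few caps of which at least one is too low.
Raising all of them gives our first approximation.

\begin{theorem}\label{thm:det}
For $m=n+c$, a $(2c+1)$-approximation can be computed deterministically in time $\poly(|I|)$, where the polynomial does not depend on $c$.
\end{theorem}

\begin{proof}
Let $\one$ be the all-ones vector, and start with $\vb:=\mathbf{0}$.
While $\Capped(\vb)$ fails, do the following.
Find the smallest integer $\Delta\ge1$ for which $\Capped(\vb+\Delta\one)$ succeeds; by Lemmas~\ref{lem:hs} and~\ref{lem:correct}, we have $\Delta\le nU$ and can use binary search.
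Then add $\Delta$ to $b_h$ for every $h\in Q(\vb+(\Delta-1)\one)$.
When $\Capped(\vb)$ succeeds, return its output.

For an envy-free outcome with integer subsidies $\vs$, define its \emph{excess} as $\sum_{h\in H}\max\{s_h-b_h,0\}$.
In each iteration, Corollary~\ref{cor:helly} gives a house $h\in Q(\vb+(\Delta-1)\one)$ with $s_h>b_h+\Delta-1$, and so $s_h\ge b_h+\Delta$.
The iteration therefore lowers the excess of every such outcome by at least $\Delta$.

An optimal outcome initially has excess $\OPT$, so the increments $\Delta$ sum to at most $\OPT$.
Each iteration raises at most $2c+1$ caps.
Hence the returned outcome costs at most $\sum_{h\in H}b_h\le(2c+1)\OPT$.

It remains to bound the number of iterations.
As $\vb$ only grows, the increments never increase.
At the start of an iteration with increment $\Delta$, the output of $\Capped(\vb+\Delta\one)$ has excess at most $n\Delta$.
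Thus this increment and all later ones sum to at most $n\Delta$, and the increment $2n$ iterations later, if there is one, is less than $\Delta/2$.
There are consequently $O(n\log(nU+2))$ iterations.
\end{proof}

\subsection{Random Caps}

Fix a rational $z\ge0$ and a finite set $X$ of \emph{constraints}, each of the form ``$s_h\le\lambda$'' for a house $h$ and a rational $\lambda\ge0$.
We allow several copies of a constraint and treat them as distinct elements.
For $P\subseteq X$, let $\vb^P$ be the cap vector that gives each house the smallest of $z$ and the bounds that $P$ places on it.
If $\Capped(\vb^P)$ succeeds, we call its output the \emph{outcome of $P$}, and write $V(P)$ for the set of constraints in $X$ that this outcome violates.
Note that $V(P)\cap P=\emptyset$.

If $P$ has an outcome, choose for each $h\in Q(\vb^P)$ with $b^P_h<z$ one constraint of $P$ on $h$ that attains $b^P_h$, according to a fixed rule.
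These constraints form a set $C(P)\subseteq P$ of size at most $2c$, and by Lemma~\ref{lem:stable},
\begin{equation}\label{eq:core}
\text{every $P'$ with $C(P)\subseteq P'\subseteq P$ has the same outcome as $P$.}
\end{equation}

A \emph{trial} orders $X$ uniformly at random and runs $\Capped(\vb^P)$ for every prefix $P$ of the order.

\begin{lemma}\label{lem:sample}
Consider an envy-free outcome whose subsidies are all at most $z$, and let $B\subseteq X$ be the set of constraints that it violates.
Let $\varepsilon>0$, $\rho:=\varepsilon/(1+\varepsilon)$, and $0<\theta\le\min\{1,\varepsilon\}$.
With probability at least $\rho^{2c+\theta|B|}/(2c+1)$, a trial finds an outcome that violates at most $(2c+1)\varepsilon/\theta$ constraints outside~$B$.
\end{lemma}

\begin{proof}
Generate the order by giving the constraints independent uniform labels in $[0,1]$ and sorting them.
Let $q:=\theta/\varepsilon\le1$, and let $R$ be the set of constraints in $X\setminus B$ with label at most $q$.
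By Lemma~\ref{lem:correct}, every subset of $X\setminus B$ has an outcome.
We show that the outcome of $R$ is often good, and then that it is often also the outcome of a prefix.

Fix $x\in X\setminus B$.
If $x\in V(R)$, then $x\notin R$, and so $x\in V(R\setminus\{x\})$.
If $x\in R$ and $x\in V(R\setminus\{x\})$, then removing $x$ from $R$ changes the outcome, so $x\in C(R)$ by \eqref{eq:core}.
Since $R\setminus\{x\}$ is independent of the event $x\in R$, we obtain
\[
q\cdot\Pr[x\in V(R)]\le\Pr[x\in R\text{ and }x\in V(R\setminus\{x\})]\le\Pr[x\in C(R)].
\]
Summing over $x$ gives $\mathbb{E}\,|V(R)\setminus B|\le2c/q$.
By Markov's inequality, with probability at least $1/(2c+1)$,
\begin{equation}\label{eq:good}
|V(R)\setminus B|\le\frac{2c+1}{q}=\frac{(2c+1)\varepsilon}{\theta}.
\end{equation}

Condition on a value of $R$ that satisfies \eqref{eq:good}.
The labels remain independent; those in $R$ are uniform in $[0,q]$, and those in $B$ are uniform in $[0,1]$.
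Let $P$ be the prefix of all constraints with label at most $\rho q=\theta/(1+\varepsilon)$.
Then $C(R)\subseteq P$ with probability at least $\rho^{2c}$.
Independently, $P\cap B=\emptyset$ with probability
\[
\left(1-\frac{\theta}{1+\varepsilon}\right)^{|B|}\ge\left(1-\frac{1}{1+\varepsilon}\right)^{\theta|B|}=\rho^{\theta|B|},
\]
where we used $1-\theta y\ge(1-y)^\theta$ for $y\in[0,1]$ and $\theta\in(0,1]$.
When both events occur, $C(R)\subseteq P\subseteq R$, so the trial finds the outcome of $R$ by \eqref{eq:core}.
\end{proof}

We now choose $X$ so that counting violated constraints measures cost.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Compute the outcome of Theorem~\ref{thm:det}, and let $z$ be its cost.
If $z=0$, return it.
Otherwise, $0<\OPT\le z\le(2c+1)\OPT$.
Set
\[
L:=\left\lceil\frac{n(2c+1)(2c+2)}{\min\{1,\varepsilon\}}\right\rceil
\qquad\text{and}\qquad
\eta:=\frac zL,
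\]
and let $X$ consist of the $mL$ constraints ``$s_h\le j\eta$'' with $h\in H$ and $j\in\{0,\dots,L-1\}$.
Perform $\lceil2(2c+1)(1+1/\varepsilon)^{4c+3}\rceil$ independent trials, and return the cheapest outcome seen, including the initial one.
Each trial takes time $\poly(|I|,1/\varepsilon)$, so the running time is as claimed.

An outcome whose subsidies are at most $z$ violates exactly $\sum_{h\in H}\lceil s_h/\eta\rceil$ constraints.
In particular, the set $B$ of constraints violated by an optimal outcome satisfies $|B|\le\OPT/\eta+n$.
For the analysis, let
\[
\theta:=\frac{(2c+2)\eta}{\OPT}\le\frac{(2c+1)(2c+2)}{L}\le\frac{\min\{1,\varepsilon\}}{n}.
\]
Then $\theta|B|\le2c+3$ and $n\eta\le\varepsilon\OPT/(2c+2)$.
By Lemma~\ref{lem:sample}, with probability at least $(1+1/\varepsilon)^{-(4c+3)}/(2c+1)$, a trial finds an envy-free outcome of cost at most
\[
\eta\left(|B|+\frac{(2c+1)\varepsilon}{\theta}\right)
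\le\OPT+n\eta+\frac{2c+1}{2c+2}\,\varepsilon\OPT
\le(1+\varepsilon)\OPT.
\]
The probability that no trial does so is at most $e^{-2}<1/3$.
\end{proof}

The same guarantee holds for minimizing the \emph{number} of agents who receive a positive subsidy.
Take $z=nU$, and let $X$ contain $L=\lceil(2c+1)/\min\{1,\varepsilon\}\rceil$ copies of ``$s_h\le0$'' for each house, so that an outcome paying $k$ agents violates exactly $Lk$ constraints.
The optimal number $k^*$ is attained by a least subsidy vector, whose entries are at most $z$.
If $k^*=0$, the prefix $X$ yields an optimal outcome.
Otherwise, apply Lemma~\ref{lem:sample} with $\theta=(2c+1)/(Lk^*)$.

\section{Lower Bounds}

We now show that for small $\varepsilon$, the running time in Theorem~\ref{thm:scheme} is conditionally optimal up to the constant in the exponent.
Throughout this section, algorithms may be randomized and err with probability at most $1/3$.
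The \emph{Exponential Time Hypothesis} (ETH) states that for some $\delta>0$, no algorithm decides the satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{\delta v})$ \citep{impagliazzo2001}.
\emph{Gap-ETH} states that for some $\delta,\gamma>0$, no algorithm with this running time distinguishes satisfiable 3-CNF formulas with $O(v)$ clauses from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied \citep{dinur2016,manurangsi2017}.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Under ETH, there is $\beta>0$ such that for every sufficiently large fixed $c$, no algorithm computes a $(1+\varepsilon)$-approximation for all instances with $m=n+c$ and all $\varepsilon\in(0,1]$ in time $O((|I|/\varepsilon)^{\beta c})$.
In particular, no exact algorithm runs in time $O(|I|^{\beta c})$.
\item[(b)] Under Gap-ETH, there is $\beta>0$ such that for every sufficiently small fixed $\varepsilon>0$, no algorithm computes a $(1+\varepsilon)$-approximation for all instances in time $(1/\varepsilon)^{\beta c}\cdot\poly(|I|)$.
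\end{enumerate}
\end{theorem}

Part~(a) can also be derived by applying the \textsc{Minimum $k$-Union} reduction of \citet{dai2026} to instances of \textsc{Clique}.
We give one reduction that yields both parts.
Its anchor houses play the role of the special houses of \citet{choo2024}, and its clause agents resemble the element agents of \citet{dai2026}.

\begin{proof}
Take a 3-CNF formula with $v$ variables and $M$ clauses in which every variable occurs, so that $v\le3M$.
Partition the variables into $c$ nonempty blocks of size at most $t$; the values of $c$ and $t$ will be chosen later.
We create three kinds of agents and houses.
\begin{itemize}
\item \textbf{Blocks}: Each block has one house for each truth assignment to its variables, and one fewer agent than it has houses.
These agents have utility $K$ for the houses of their block and $K+1$ for the anchor houses.
\item \textbf{Clauses}: For each clause, consider all ways of choosing one truth assignment for each block that contains a variable of the clause.
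For every choice that satisfies the clause, create an agent and a private house.
The agent has utility $1$ for her private house and for the at most three block houses in her choice.
\item \textbf{Anchors}: There are $c+1$ anchor houses and $c+1$ anchor agents, who have utility $K$ for every anchor house.
\end{itemize}
All other utilities are $0$.
Here $K:=T+1$, where $T$ is the total number of block agents and clause agents.
We have $m=n+c$ and $T\le c\,2^t+M8^t\le2M8^t$, and the construction takes time $(M2^t)^{O(1)}$.

Let $\mu$ be the largest number of clauses that can be satisfied together.
We claim that $\OPT=T-\mu$.

\medskip
($\le$) Fix a truth assignment that satisfies $\mu$ clauses, and leave the corresponding house of each block vacant.
Give the other houses of each block to its agents, each with subsidy $1$.
Give the anchor houses to the anchor agents without subsidy.
Give each clause agent her private house, with subsidy $0$ if all houses in her choice are vacant and subsidy $1$ otherwise.
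Each satisfied clause has exactly one unpaid agent, and the other clauses have none, so the cost is $T-\mu$.

Every agent has utility at least $1$ and every subsidy is at most $1$, so nobody envies the occupant of a house that she values at $0$.
Anchor agents and block agents are indifferent between their own house and subsidy and those of anyone whose house they value positively.
A paid clause agent has utility $2$, which is the most that any occupied house offers her with its subsidy.
An unpaid clause agent values all other occupied houses at $0$.
Hence the outcome is envy-free.

\medskip
($\ge$) Consider an optimal outcome; its cost is at most $T<K$.
Only $c$ houses are vacant, so some anchor house is occupied.
Every anchor agent therefore needs utility at least $K$ and must occupy an anchor house, which uses up these houses.
Every block agent needs utility at least $K+1$, so she occupies a house of her own block and receives at least $1$.
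In each block, exactly one house is not occupied by a block agent, and these houses define a truth assignment.
A clause agent whose choice disagrees with this assignment has utility at least $2$ for the house and subsidy of some block agent, so she must receive at least $1$.
The remaining clause agents number one per satisfied clause.
Thus the cost is at least $T-\mu$, proving the claim.

\medskip
For~(a), fix $c$, assume that $v\ge c$ and $M=O(v^3)$, and take $t=\lceil v/c\rceil$ and $\varepsilon=1/(T+1)$.
A $(1+\varepsilon)$-approximation costs less than $\OPT+1$, so it reveals $\mu$.
For an absolute constant $\kappa$, both $|I|/\varepsilon$ and the construction time are $O((M2^t)^\kappa)$.
An algorithm as in~(a) would therefore decide satisfiability in time $\poly(v)\cdot(2^{\kappa v/c}+2^{\kappa\beta v})$.
This contradicts ETH for $\beta=\delta/(2\kappa)$ and $c\ge2\kappa/\delta$.

For~(b), fix $\varepsilon\le(\gamma/16)^4$, and take $t=\lceil\frac14\log_2(1/\varepsilon)\rceil$ and $c=\lceil v/t\rceil$.
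Then $\varepsilon T\le2\varepsilon M8^t\le16\varepsilon^{1/4}M\le\gamma M$.
If the formula is satisfiable, a $(1+\varepsilon)$-approximation costs at most $(1+\varepsilon)(T-M)<T-(1-\gamma)M$.
If $\mu\le(1-\gamma)M$, every envy-free outcome costs at least $T-(1-\gamma)M$.
Since $|I|=\poly(v)$ and $(1/\varepsilon)^{\beta c}\le2^{4\beta tc}=O(2^{4\beta v})$, an algorithm as in~(b) contradicts Gap-ETH for $\beta=\delta/5$.
\end{proof}

\section{Conclusion}

We have seen that a near-minimum subsidy can be found at a cost per spare house that depends only on the desired accuracy, and that under Gap-ETH this cost must grow polynomially with $1/\varepsilon$.
We do not know whether Theorem~\ref{thm:scheme} can be derandomized, or whether its factor of $2^{O(c/\varepsilon)}$ is optimal for large~$\varepsilon$.

Another question concerns the number $2c+1$ in Corollary~\ref{cor:helly}.
It cannot be lowered below $c+1$, because any $c$ caps can be met by leaving their houses vacant.
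If $c+1$ is the right number, then shrinking $Q(\vb)$ to a minimal set of conflicting caps would improve the ratio in Theorem~\ref{thm:det} to $c+1$.

\end{document}
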